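# A CONVOLUTION THEOREM FOR ESTIMATED WEIGHTS IN HIGH DIMENSIONAL GAUSSIAN MULTIPLICATIVE MODELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A weighting estimator uses one estimate of a latent weight, such as a stochastic discount factor, to evaluate every payoff. This paper determines which limiting distributions of the estimated weights are compatible with accurate evaluation. We consider $n$ independent Gaussian vectors of dimension $K$ with an unknown, well conditioned covariance matrix and $K/n\to\gamma\in(0,1)$. The log weight is $s$-sparse, where $s\to\infty$ and $s\log^2n=o(n)$. Take any weights with bounded second moment whose error is uniformly of smaller order than $\sqrt{s/n}$. Along some sequence of laws arbitrarily close to any interior point of the model, they must price a fictitious Gaussian asset with squared Sharpe ratio $\kappa=\gamma(1+\rho^2)/(1-\gamma)$, where $\rho$ is the true maximal Sharpe ratio. Conversely, every distribution that meets the resulting restrictions is approximated arbitrarily well by such weights, which are $\sqrt n$-consistent if $s\log n=O(\sqrt n)$. Sharp local bounds on variance and entropy follow. In particular, the entropy bound for nonnegative weights is half the squared *in-sample* Sharpe ratio, so a definite amount of overfitting is necessary. We also obtain the sharp effective sample size for weighting estimators of the average effect on the treated, when covariates are Gaussian within each group with a common covariance matrix.

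## 1. Introduction

1.1. **Motivation.** Qiu and Otsu (2022) study the multiplicative model

$$\mathbb E[\omega(X)g(X)]=r,\qquad \theta=\mathbb E[\omega(X)h(X,Y)],\tag{1}$$

in which $\omega$ is unknown and $g$ has many elements. They estimate $\omega$ by $\ell_1$-penalized exponential tilting and then form

$$\hat\theta=\frac1n\sum_{i=1}^n\hat\omega_i\,h(X_i,Y_i).\tag{2}$$

The attraction of (2) is that the weights do not depend on $h$. When $g$ is short, their weights are consistent for $\omega$, and $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with variance $\Omega=\mathbb E[\omega^2\operatorname{Var}(h|X)]$. When $g$ is long, sparsity keeps the weights consistent, but $\hat\theta$ acquires a bias.

The information theoretic principle selects the weights of least entropy among those that satisfy the moment conditions. The purpose of the weights, however, is to deliver $\theta$. This suggests a different question: *what is the least entropy among all weights that estimate $\theta$ accurately?* More generally, what can the distribution of such weights be? Two examples show why this matters.

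**Example 1** (Stochastic discount factor). Let $X$ contain $K$ excess returns, $g=(1,X')'$ and $r=(1,0')'$. Then $\omega$ is a normalized stochastic discount factor (SDF) and $\theta$ is the price of $h$. The form (2) makes estimated prices obey the law of one price, and nonnegative weights give nonnegative prices to nonnegative payoffs. The variance and entropy of an estimated SDF are used to judge economic models (Hansen and Jagannathan, 1991, and Stutzer, 1995). One needs to know how much of this dispersion is forced by estimation. □

**Example 2** (Treatment effect). Let $\omega$ be the density ratio of the covariates between treated and control units. Then (2), computed on the controls, estimates a counterfactual mean. Matching, inverse probability weighting and balancing all have this form, and their weights can be fixed before outcomes are seen (Rubin, 2008). Such designs are often compared by their effective sample size. One needs to know the largest effective sample size that a valid design can have. □

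1.2. **Methodology.** We answer these questions when $X$ is Gaussian with unknown covariance, $\log\omega$ is $s$-sparse and $K/n\to\gamma\in(0,1)$. Let $\rho$ be the limit of the population maximal Sharpe ratio and

$$\kappa=\frac{\gamma(1+\rho^2)}{1-\gamma}.\tag{3}$$

The squared maximal Sharpe ratio in the sample converges to $\rho^2+\kappa=(\rho^2+\gamma)/(1-\gamma)$, so $\kappa$ is its spurious part.

Write $(\omega,M)$ for a pair drawn from a limit of the empirical distribution of $(\omega(X_i),\hat\omega_i)$. Under the conditions of Section 2, accurate weights are characterized by

$$\mathbb E[M\mid\omega]=\omega,\qquad \mathbb E[M(\sqrt\kappa+\xi)\mid\omega]=0,\tag{4}$$

for some standard normal $\xi$ independent of $\omega$. Thus the estimated SDF has to price an asset with excess return $\sqrt\kappa+\xi$, which does not exist in the population. Theorem 1 shows that (4) is necessary along a sequence of laws near any interior point of the model. Theorem 2 shows that there is no further restriction. As in the convolution theorem of Hájek (1970), an accuracy requirement forces a noise component on every estimator. Here the noise multiplies the individual weights.

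Minimizing a divergence subject to (4) is a two dimensional problem. For entropy the solution is $M=\omega\exp(-\sqrt\kappa\,\xi-\kappa/2)$, with value $(\rho^2+\kappa)/2$.

Section 2 gives the necessary condition, and Section 3 gives the converse and the sharp bounds. Sections 4 and 5 return to the two examples. The proofs are in the Appendix.

1.3. **Related literature.** With few moments, one set of weights can be both consistent and efficient (Hirano, Imbens and Ridder, 2003, Chan, Yam and Zhang, 2016, and Qiu and Otsu, 2022). This is akin to the plug-in property of Bickel and Ritov (2003). In high dimensions, Athey, Imbens and Wager (2018) and Wang and Shah (2024) obtain the $\sqrt n$ rate through corrections fitted to each outcome. Those estimators do not supply common weights and are outside our class.

Yadlowsky (2022) and Jiang *et al.* (2022) calculate the variance inflation of particular treatment effect estimators when $K$ is proportional to $n$. Chen, Liu and Mukherjee (2024) construct $\sqrt n$-consistent moment estimators for Gaussian designs in that regime. Chen, Kelly and Malamud (2025) correct the Hansen–Jagannathan bound for limits to learning. Their bound concerns the SDF of an economic agent, while ours concerns the estimator.

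The closest lower bounds in spirit are those of Derumigny and Schmidt-Hieber (2023), who show that small bias forces large variance in the sparse Gaussian sequence model. We allow an unknown covariance matrix, obtain exact constants, and characterize the whole distribution of the weights. We are not aware of an earlier result of this kind.

Several ingredients are classical. The factor $1+\rho^2$ and the regression in Section 3 appear in Gibbons, Ross and Shanken (1989). The truncated linear SDF is due to Hansen and Jagannathan (1991). Lemma 1 iterates the Wishart integration by parts of Haff (1979). The linear part of our correction is related to the second order influence functions of Robins *et al.* (2008), and we use cross-fitting as in Chernozhukov *et al.* (2018).

**Notation.** Let $\mathbb E_n$ be the average over weighted units, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the operator norm and $\Phi$ the standard normal distribution function. Constants $c,C>0$ may change between occurrences. In a uniform $O_p$ or $o_p$ statement, the supremum over laws and payoffs is taken outside the probability.

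## 2. Necessary condition

Let $\mathbb P=N(\mu,\Sigma)$ be the law of $X\in\mathbb R^K$. Its information projection on the moment conditions of Example 1 is $\mathbb Q=N(0,\Sigma)$. Hence

$$\omega(x)=\exp(\lambda'x+\rho_{\mathbb P}^2/2),\qquad \lambda=-\Sigma^{-1}\mu,\qquad \rho_{\mathbb P}^2=\lambda'\Sigma\lambda .$$

Fix $\Lambda>1$ and $\bar\rho>0$.

**Condition D.** The pairs $(X_i,Y_i)$ are independent and identically distributed, and the conditional law of $Y$ given $X$ is unrestricted. The law of $X$ belongs to the set $\mathcal P_n$ of normal laws for which $\Sigma$ has eigenvalues in $[1/\Lambda,\Lambda]$, $\rho_{\mathbb P}\le\bar\rho$, and $\lambda$ has at most $s$ nonzero elements.

**Condition S.** $K/n\to\gamma\in(0,1)$, $s\to\infty$ and $s\log^2n=o(n)$.

By *weights* we mean any real measurable functions $\hat\omega_1,\dots,\hat\omega_n$ of $(X_1,\dots,X_n)$ and independent randomization. They need not be positive, solve an optimization problem or satisfy any sample moment condition.

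**Condition R.** Uniformly over the laws in Condition D and all $h$ with $\mathbb E[h^4]\le1$,

$$\mathbb E_n[\hat\omega^2]=O_p(1),\qquad \hat\theta-\theta=o_p(\sqrt{s/n}).$$

Every uniformly $\sqrt n$-consistent estimator (2) satisfies Condition R. The second part holds because $s\to\infty$. For the first part, let $h$ be independent Gaussian noise, so that $\sqrt n\hat\theta$ is conditionally normal with variance proportional to $\mathbb E_n[\hat\omega^2]$.

Let $\mathcal A(\rho,\kappa)$ be the set of laws of pairs $(\omega,M)$ such that $\log\omega\sim N(-\rho^2/2,\rho^2)$, $\mathbb E[M^2]<\infty$, and (4) holds on some probability space for a standard normal $\xi$ independent of $\omega$.

This set can be described without $\xi$. Using conditional quantiles, write $M=\omega\,q(\omega,\zeta)$, where $\zeta$ is standard normal and independent of $\omega$, and $q$ is nondecreasing in $\zeta$. Then (4) is equivalent to

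$$\int q(\omega,z)\,d\Phi(z)=1,\qquad \int z\,q(\omega,z)\,d\Phi(z)\ge\sqrt\kappa\quad\text{a.s.}\tag{5}$$

Indeed, the second integral is the largest conditional covariance of $M/\omega$ with a standard normal variable, by the rearrangement inequality. So (4) implies (5). For the converse take $\xi=-c\zeta+\sqrt{1-c^2}\,\eta$, where $\eta$ is an independent standard normal and $c$ is $\sqrt\kappa$ divided by that integral. In words, given the true weight, the ratio of estimated to true weight has mean one, and its normal quantile plot has least squares slope at least $\sqrt\kappa$.

Call a sequence $\mathbb P_n^\circ\in\mathcal P_n$ *interior* if the eigenvalues of $\Sigma_n^\circ$ stay in a compact subset of $(1/\Lambda,\Lambda)$, $\lambda_n^\circ$ has at most $s/2$ nonzero elements, and $\rho_{\mathbb P_n^\circ}\to\rho<\bar\rho$. Let $\hat\pi_n$ be the empirical distribution of $(\omega(X_i),\hat\omega_i)$, viewed as a random probability measure under the weak topology.

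**Theorem 1.** Suppose Conditions D, S and R hold. For every interior sequence and every $\varepsilon>0$, there are laws $\mathbb P_n\in\mathcal P_n$ with

$$\|\Sigma_n-\Sigma_n^\circ\|\le\varepsilon,\qquad|\lambda_n-\lambda_n^\circ|\to0,\qquad\rho_{\mathbb P_n}\to\rho,$$

under which $\hat\pi_n$ is tight and each of its subsequential limits in distribution belongs to $\mathcal A(\rho,\kappa)$ almost surely.

Like a local minimax bound, the conclusion concerns some law in each neighborhood. It applies to any larger model that contains $\mathcal P_n$. The constant $\kappa$ depends neither on $\varepsilon$ nor on $s$, which may grow arbitrarily slowly.

The pair $M=\omega$ violates (4). Therefore *no weights are both uniformly consistent for $\omega$ and uniformly $\sqrt n$-consistent for $\theta$* under Conditions D and S. This holds even if consistency only means $\mathbb E_n[\min\{|\hat\omega-\omega|,1\}]=o_p(1)$.

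One might hope to escape by letting the weights depend on the outcomes. This does not help if the same weights must serve every $h$.

**Proposition 1.** Suppose Conditions D and S hold, and let Condition R hold for weights that depend on $(X_i,Y_i)_{i\le n}$ but not on $h$. Then the conclusion of Theorem 1 holds with $Y$ independent of $X$ and uniform on a sufficiently large finite set depending on $n$.

## 3. Attainability and sharp bounds

The construction has three inputs. The first is a number of folds $J$. The second is a partition of $(0,\infty)$ into intervals $I_1,\dots,I_L$. The third consists of bounded Lipschitz functions $q_1,\dots,q_L$ and $q_*\ge0$, each with $\int q_l\,d\Phi=1$ and slope $\beta_l=\int zq_l(z)\,d\Phi(z)>0$.

To weight one fold, use the next fold as a pilot sample and the remaining $J-2$ folds as a training sample.

1. From the pilot mean $\bar X$ and covariance $\hat\Sigma$, compute the estimator of Cai and Liu (2011),
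$$\tilde\lambda\in\arg\min\{\|\ell\|_1:\|\hat\Sigma\ell+\bar X\|_\infty\le C_0\sqrt{\log K/n}\},$$
where $C_0$ is a large constant. Put $T=\tilde\lambda'X$, or take the first coordinate if $\tilde\lambda$ is zero or undefined. Complete $T$ to a linear coordinate system $(T,W)$, where $W$ has $k=K-1$ elements.

2. Put $d=1$ and $x=T$. In the training sample, regress $W$ on $(d,x)$. Let $\hat a$ be the coefficient on $d$, $S$ the matrix of residual cross products, and $N_1$ the residual degrees of freedom. Let $\hat B$ be the coefficient from regressing $W$ on $x$ alone, and $N_2$ the residual sum of squares from regressing $d$ on $x$. Define
$$\hat\kappa=\frac{kN_1}{N_2(N_1-k)},\qquad \hat u=\frac{N_1-k}{\sqrt{\hat\kappa}}S^{-1}\hat a,\qquad \hat\xi_i=\hat u'(W_i-\hat Bx_i).$$
Let $\hat\omega_T$ be the density ratio of $T$ between $\mathbb Q$ and $\mathbb P$, with the unknown mean and variance replaced by training estimates.

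3. For a unit with $\hat\omega_T(T_i)\in I_l$, set
$$\hat\omega_i=\hat\omega_T(T_i)\,q_l\Big(-c_l\hat\xi_i+\sqrt{1-c_l^2}\,\eta_i\Big),\qquad c_l=\min\{1,\sqrt{\hat\kappa}/\beta_l\},\tag{6}$$
with independent standard normal $\eta_i$. If $\hat\kappa>\min_{l\le L}\beta_l^2$, use $(q_*,\beta_*)$ in every interval.

The first factor in (6) is consistent for $\omega$. The second adds dispersion along a single portfolio, the unregularized tangency portfolio of the remaining assets.

**Theorem 2.** Suppose Conditions D and S hold. Let $\rho\in[0,\bar\rho]$, $\pi\in\mathcal A(\rho,\kappa)$ and $\varepsilon>0$. The inputs can be chosen so that the weights (6) have the following properties.

**(i):** They satisfy Condition R and, with the same uniformity,
$$\hat\theta-\theta=O_p\Big(\frac1{\sqrt n}+\frac{s\log K}{n}\Big).$$

**(ii):** Along every sequence in $\mathcal P_n$ with $\rho_{\mathbb P_n}\to\rho$, the 2-Wasserstein distance between $\hat\pi_n$ and $\pi$ is at most $\varepsilon$ with probability approaching one.

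**(iii):** They are nonnegative if $M\ge0$ under $\pi$.

No linearity, sparsity or smoothness of $\mathbb E[h|X]$ is required. The theorem gives a rate for $\hat\theta$, and we do not derive its limiting distribution.

To state the resulting bounds, let $z_\kappa$ solve $\mathbb E[\zeta-z\mid\zeta>z]=\kappa^{-1/2}$ for a standard normal $\zeta$, and put

$$H_+(\kappa)=\frac{\sqrt\kappa(\sqrt\kappa-z_\kappa)}{1-\Phi(z_\kappa)}.$$

This is the least second moment of a nonnegative SDF for the return $\sqrt\kappa+\xi$. It is strictly larger than $1+\kappa$.

**Theorem 3.** Under the assumptions of Theorem 1, the following hold along its sequence $\mathbb P_n$.

**(i):** $\mathbb E_n[\hat\omega^2]\ge e^{\rho^2}(1+\kappa)-o_p(1)$.

**(ii):** If the weights are nonnegative, then
$$\mathbb E_n[\hat\omega^2]\ge e^{\rho^2}H_+(\kappa)-o_p(1),\qquad \mathbb E_n[\hat\omega\log\hat\omega]\ge\frac{\rho^2+\kappa}{2}-o_p(1).$$

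Each bound is attained to within any $\varepsilon>0$ by weights from Theorem 2, which are nonnegative in case (ii).

For the true weights, the second moment is $e^{\rho^2}$ and the entropy is $\rho^2/2$. The bounds also limit precision. Suppose $h$ is a function of $X$ plus independent homoskedastic Gaussian noise. Given the covariates and weights, $\sqrt n(\hat\theta-\theta)$ is then normal with variance at least $(1+\kappa)\Omega-o_p(1)$ along $\mathbb P_n$. For nonnegative weights the factor is $H_+(\kappa)$.

## 4. Theoretical application: Treatment effect

Let $D$ be a treatment indicator with fixed control share $p=\Pr\{D=0\}\in(0,1)$. Suppose $X$ has law $\mathbb P=N(\mu_0,\Sigma)$ among controls and $\mathbb Q=N(\mu_1,\Sigma)$ among the treated. The propensity score is then logistic with coefficient $\lambda=\Sigma^{-1}(\mu_1-\mu_0)$. Put $\omega=d\mathbb Q/d\mathbb P$ and $\rho_{\mathbb P}^2=\lambda'\Sigma\lambda$. Impose the restrictions of Condition D on $\Sigma$, $\lambda$ and $\rho_{\mathbb P}$.

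Under unconfoundedness, $\mathbb E[Y(0)|D=1]=\mathbb E[\omega Y|D=0]$. The average effect on the treated is estimated by the treated mean minus $\mathbb E_n[\hat\omega Y]$. Here $\mathbb E_n$ and $\hat\pi_n$ refer to the $n_0$ controls, and the weights may depend on all $n$ pairs $(D_i,X_i)$. The expectations in (1) and Condition R are conditional on $D=0$.

In the construction, apply the pilot to differences between paired control and treated units. Take $d=1-D$ and $x=(1,T)'$, and estimate both group means in $\hat\omega_T$.

**Corollary 1.** In this setup, Theorems 1–3 hold with

$$\kappa=\frac{\gamma}{1-\gamma}\Big\{\frac1{p(1-p)}+\rho^2\Big\}.$$

In particular, along the sequence of Theorem 1, the effective sample size $(\sum\hat\omega_i)^2/\sum\hat\omega_i^2$ is at most $n_0\{e^{-\rho^2}/(1+\kappa)+o_p(1)\}$. For nonnegative weights it is at most $n_0\{e^{-\rho^2}/H_+(\kappa)+o_p(1)\}$. Both constants are sharp.

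For example, take equal groups, one covariate per five units, and $\rho=0$, so that confounding is asymptotically absent. Then $\kappa=1$, and nonnegative weights satisfying Condition R cannot guarantee an effective size above about 46% of the controls.

There is also a positive implication. If $s\log n=O(\sqrt n)$, nonnegative $\sqrt n$-consistent weights exist for every $\gamma<1$. This includes $\gamma>p$, where no weights on the controls can balance all the covariates exactly.

## 5. Application: Stochastic discount factor

We return to the model of Section 2. The first result locates the penalized estimator of Qiu and Otsu relative to Theorem 1.

**Proposition 2.** Suppose Conditions D and S hold and $s\log K=o(\sqrt n)$. Let $\hat\omega_i=\exp(\hat b'g(X_i))$, where $\hat b$ minimizes $\mathbb E_n[e^{b'g}]-b'r+\alpha\|b\|_1$ and $\alpha=C_0\sqrt{\log K/n}$ with $C_0$ large. Then, uniformly,

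$$\max_i|\hat\omega_i/\omega(X_i)-1|=o_p(1),\qquad \hat\theta-\theta=O_p(\sqrt{s\log K/n}).$$

These weights do not satisfy Condition R.

So the rate in Condition R cannot be relaxed to $O_p(\sqrt{s\log K/n})$, at which no excess entropy is needed. Any reweighting that improves the error to $o_p(\sqrt{s/n})$, while keeping the weights nonnegative with bounded second moment, pays the full $\kappa/2$.

At the other extreme, one can price every asset exactly in the sample, as unpenalized tilting does. This costs too much variance.

**Theorem 4.** Under the assumptions of Theorem 1, suppose also that $\mathbb E_n[\hat\omega X]=0$ with probability approaching one, uniformly. Let $V=e^{\rho^2}(1+\kappa)$, or $V=e^{\rho^2}H_+(\kappa)$ if the weights are nonnegative. Then, along $\mathbb P_n$,

$$\mathbb E_n[\hat\omega^2]\ge V+\gamma(V-1-\rho^2-\kappa)-o_p(1).$$

The added term is strictly positive, except for signed weights at $\rho=0$.

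Moreover, at $\mu=0$ exact pricing with nonnegative weights of mean one is infeasible with probability approaching one when $\gamma>1/2$ (Wendel, 1962). Theorem 2 covers the whole range $\gamma<1$.

Table 1 evaluates the bounds at the window length $n=360$ used by Qiu and Otsu. The entries are values of the Gaussian limit formulas, and no return data are used. With 300 portfolios, the bound for a nonnegative SDF corresponds to an effective sample of about 15 months.

TABLE 1. Bounds of Theorem 3 at $\rho=0$ and $\gamma=K/360$

| $K$ | $\kappa$ | Entropy | Second moment, signed | Second moment, nonnegative |
|---|---|---|---|---|
| 25 | 0.07 | 0.04 | 1.07 | 1.07 |
| 100 | 0.38 | 0.19 | 1.38 | 1.39 |
| 180 | 1.00 | 0.50 | 2.00 | 2.16 |
| 300 | 5.00 | 2.50 | 6.00 | 23.8 |

## Appendix A. Proofs for Section 2

**Notation.** The proofs of Theorems 1–3 cover Corollary 1 at the same time. Design I is that of Section 2, with $d=1$ and $x=T$. Design II is that of Section 4, with $d=1-D$ and $x=(1,T)'$. Units with $d=1$ are weighted.

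Let $T$ be an affine function of $X$ with law $N(\varrho,1)$ under $\mathbb P$ and $N(0,1)$ under $\mathbb Q$, and complete it to coordinates $(T,W)$. In Design I these functions are linear. Gaussian regression gives

$$W=ad+Bx+e,\qquad e\sim N(0,\Gamma)\text{ independent of }(d,T).\tag{7}$$

Under $\mathbb Q$, $W-Bx$ is $N(0,\Gamma)$ and independent of $T$. Put $\delta^2=a'\Gamma^{-1}a$ and $\omega_T=\exp(-\varrho T+\varrho^2/2)$. On weighted units,

$$\omega=\omega_T\exp(-a'\Gamma^{-1}e-\delta^2/2),\qquad \rho_{\mathbb P}^2=\varrho^2+\delta^2.\tag{8}$$

Let $\psi=d-c_0'x$ be the population residual of $d$ on $x$, and $\sigma^2=\mathbb E[\psi^2]\le1$. Then $\sigma^{-2}=1+\varrho^2$ in Design I and $\sigma^{-2}=\{p(1-p)\}^{-1}+\varrho^2$ in Design II. In both designs, $\kappa=\gamma/\{(1-\gamma)\sigma^2\}$ at $\varrho=\rho$.

We use a standard fact about an $N\times k$ standard Gaussian matrix with $k/N\to y\in(0,1)$. Its extreme singular values divided by $\sqrt N$ converge in probability to $1\pm\sqrt y$, and their positive and negative moments of any fixed order are eventually bounded (Davidson and Szarek, 2001, and Chen and Dongarra, 2005).

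### A.1. Proof of Theorem 1.

**Step 1: a prior.** Rotate the coordinates in the support of $\lambda_n^\circ$ so that one of them is proportional to $-\lambda_n^{\circ\prime}X$, and standardize it to obtain $T$. If $\lambda_n^\circ=0$, use the first coordinate. Let $W$ be the residual of the other coordinates on $x$ under $\mathbb Q_n^\circ$.

At the center we then have $a=0$, $B=0$, $\varrho\to\rho$ and $\Gamma=\Gamma_0$, whose eigenvalues lie in $[1/\Lambda,\Lambda]$. The linear part of the coordinate change and its inverse have bounded norms. A linear function of $T$ and $m$ elements of $W$ involves at most $s/2+m$ elements of $X$.

Keep the law of $(d,T)$ fixed. Let $m=\lfloor s/4\rfloor$, $t\in(0,1]$ and $\nu=L_0n$ for a large integer $L_0$. Draw independently

$$\Theta\sim\text{Wishart}_k(\nu,I/\nu),\qquad v=\sum_{l=1}^m\epsilon_l\,\iota_{j_l},$$

where the $\epsilon_l$ are independent random signs, the $j_l$ are independent and uniform on $\{1,\dots,k\}$, and $\iota_j$ is the $j$th basis vector. All moments of $|v|/\sqrt m$ are bounded. Generate the data from

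$$\Gamma=\Gamma_0^{1/2}\Theta^{-1}\Gamma_0^{1/2},\qquad a=tn^{-1/2}\Gamma v,\qquad W=\psi a+e,\quad e\sim N(0,\Gamma).$$

This is (7) with $B=-ac_0'$.

The vector $\Gamma^{-1}a$ has at most $m$ nonzero elements, and $|a|=O_p(\sqrt{m/n})$. Also $\|\Theta^{-1}-I\|$ is as small as we wish, with probability approaching one, if $L_0$ is large. By (8), on parameter sets of prior probability approaching one, the law lies in $\mathcal P_n$ and has the three closeness properties in the theorem.

In Steps 2 and 3, expectations include the prior. Let $\mathbf W$ and $\mathbf e$ be the $n\times k$ matrices with rows $W_i'$ and $e_i'$, regard $\psi$ as an $n$-vector, and put $\hat\sigma^2=|\psi|^2/n$. Both $\hat\sigma$ and $\|\mathbf W\|/\sqrt n$ have bounded moments, and $\|\mathbf W-\mathbf e\|=o_p(\sqrt n)$.

Let $w_i=d_i\hat\omega_i/\sum_jd_j$. For a bounded Lipschitz function $\phi$ and $R<\infty$, define

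$$f_i=w_i\phi(T_i)\mathbb I\{n|w|^2\le R\},\qquad Z(G)=f'G\psi+f'(\mathbf 1-\psi)\operatorname{tr}(G)/n,$$

where $G$ is an $n\times n$ matrix. The map $Z$ is linear, and $|Z(G)|\le C(1+\hat\sigma)\|G\|$.

**Step 2: an orthogonality relation.** Let $A=A(\Theta)$ be a symmetric matrix whose norm has bounded moments. We show that

$$\limsup_n\mathbb E|Z(\mathbf WA\mathbf W'/n)|\le Ct,\tag{9}$$

with $C$ independent of $t$.

The payoff $h=m^{-1/2}\phi(T)v'A(W-Bx)$ has $\theta=0$, and its fourth moment is $O_p(1)$ under the prior. On weighted units, $W_i-Bx_i=W_i+(1-\psi_i)a$. Multiplying the estimation error by $\sqrt{n/m}$, Condition R gives

$$\frac{\sqrt n}{m}v'A\mathbf W'f+t\,f'(\mathbf 1-\psi)\frac{v'A\Gamma v}{m}=o_p(1).\tag{10}$$

Let $\chi$ be the sign of $Z(\mathbf WA\mathbf W'/n)$ multiplied by the indicator of $\mathcal E=\{\hat\sigma^2\le2,\|\Gamma\|\le2\Lambda\}$. This event has probability approaching one. Put $b=\chi A\mathbf W'f$. This vector is a function of the data, the randomization and $\Theta$, and $|b|\le C\|A\|\|\mathbf W\|/\sqrt n$.

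Let $\mathbb E^-$ refer to the experiment in which the data are generated with $v^-=v-\epsilon_1\iota_{j_1}$ in place of $v$. There $(\epsilon_1,j_1)$ is independent of $b$, so $\mathbb E^-[nb_{j_1}^2]=(n/k)\mathbb E^-|b|^2\le C$. The likelihood ratio of the original experiment to this one is

$$\ell=\exp(t\epsilon_1z_{j_1}-t^2\hat\sigma^2\Gamma_{j_1j_1}/2),\qquad z=n^{-1/2}\mathbf W'\psi-t\hat\sigma^2\Gamma v^-.$$

Under $\mathbb E^-$, $z$ is conditionally $N(0,\hat\sigma^2\Gamma)$. Hence

$$\mathbb E^-[\ell^4\mathbb I_{\mathcal E}]\le C,\qquad \mathbb E^-[(\ell-1)^2\mathbb I_{\mathcal E}]\le Ct^2,\qquad \mathbb E^-[(\ell-1-t\epsilon_1z_{j_1})^2\mathbb I_{\mathcal E}]\le Ct^4.$$

Hölder's inequality gives $\mathbb E|\sqrt nb_{j_1}|^{3/2}\le C$. By exchangeability of the $m$ summands, $\sqrt n\,v'b/m$ is bounded in $L^{3/2}$. The second term of (10) is bounded in $L^2$. We may therefore multiply (10) by $\chi$ and take expectations.

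For the first term,

$$\begin{aligned}\mathbb E\Big[\frac{\sqrt n}{m}v'b\Big]&=\mathbb E^-[\sqrt n\,\epsilon_1b_{j_1}\ell]=t\,\mathbb E^-[\sqrt n\,b'z/k]+O(t^2)\\&=t\,\mathbb E[b'\mathbf W'\psi/k]+O(t^2)+o(1).\end{aligned}$$

In the last equality, the term in $v^-$ contributes $O(\sqrt{m/n})$, and changing $\mathbb E^-$ to $\mathbb E$ alters the expectation by $O(t)$.

For the second term, Chebyshev's inequality given $\Theta$, together with $\|\mathbf W-\mathbf e\|=o_p(\sqrt n)$, yields

$$v'A\Gamma v/m=\operatorname{tr}(A\Gamma)/k+o_p(1)=\operatorname{tr}(\mathbf WA\mathbf W')/(nk)+o_p(1).$$

All these variables have bounded moments. Thus $t\,\mathbb E[\chi Z(\mathbf WA\mathbf W'/k)]=O(t^2)+o(1)$. Since $Z(\mathbf WA\mathbf W'/n)$ is bounded in $L^2$, the complement of $\mathcal E$ is negligible, and (9) follows.

**Step 3: the fictitious asset.** Let $G=\mathbf W\Gamma_0^{-1}\mathbf W'/n$. Apply (9) to the matrices of Lemma 1 and condition on the data and the randomization. Jensen's inequality gives

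$$\limsup_n\mathbb E|Z(G^j)|\le C_jt\qquad\text{for each }j\ge1.$$

Because $\gamma<1$, the nonzero eigenvalues of $G$ and of $\mathbf e\Gamma_0^{-1}\mathbf e'/n$ lie in a fixed compact subinterval of $(0,\infty)$ with probability approaching one. On that interval, polynomials without constant term approximate the function one uniformly. Let $\Pi_W$ and $\Pi$ be the projections on the column spaces of $\mathbf W$ and $\mathbf e$. It follows that $\|\Pi_W-\Pi\|=o_p(1)$ and

$$\lim_{t\to0}\limsup_n\Pr\{|Z(\Pi)|>\eta\}=0\qquad\text{for every }\eta>0.\tag{11}$$

The matrix $\Pi$ is a uniformly distributed projection of rank $k$, independent of the parameters and of all $(d_i,T_i)$. By rotation invariance,

$$\Pi\psi=\hat\gamma\psi+\sqrt{\hat\gamma(1-\hat\gamma)}\,|\psi|\,\upsilon,$$

where $\hat\gamma\sim\text{Beta}(k/2,(n-k)/2)$ and $\upsilon$ is uniform on the unit sphere of $\psi^\perp$. Give $\upsilon$ an independent chi-distributed length with $n-1$ degrees of freedom, and add an independent standard normal component along $\psi$. This produces $\xi\sim N(0,I_n)$, independent of all $(d_i,T_i)$, with

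$$|\Pi\psi-\gamma\psi-\sigma\sqrt{\gamma(1-\gamma)}\,\xi|=o_p(\sqrt n).\tag{12}$$

Since $\operatorname{tr}\Pi=k$, we obtain

$$Z(\Pi)=\sigma\sqrt{\gamma(1-\gamma)}\sum_if_i(\sqrt\kappa+\xi_i)+o_p(1).$$

**Step 4: passage to the limit.** Take a countable family of bounded Lipschitz functions $\phi$ that is dense in $L^2(N(\rho,1))$, and let $R$ range over the integers. By (11), if $t=t_n\to0$ slowly enough, $Z(\Pi)=o_p(1)$ for all these choices. Tightness of $n|w|^2$ removes the truncation.

Combine these countably many convergences into one summable bounded criterion. Its expectation under the prior mixture tends to zero. Markov's inequality then supplies deterministic parameters, in the sets of Step 1, at which it also tends to zero. Under the resulting $\mathbb P_n$,

$$\mathbb E_n[\hat\omega\phi(T)(\sqrt\kappa+\xi)]=o_p(1),\qquad \mathbb E_n[\hat\omega\phi(T)]=\mathbb E_{\mathbb P_n}[\omega_T\phi(T)]+o_p(1).\tag{13}$$

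The second relation is Condition R for $h=\phi(T)$.

The empirical law of $(T_i,\xi_i,\hat\omega_i)$ is tight, jointly with $\mathbb E_n[\hat\omega^2]$ and $\mathbb E_n[\xi^4]$. Pass to a subsequence and a Skorokhod representation on which these objects and the statistics in (13) converge almost surely. By Hölder's inequality, $\mathbb E_n|\hat\omega\xi|^{4/3}$ is bounded along each such realization, so (13) passes to the limit.

Under the limit law, $T\sim N(\rho,1)$ and $\xi\sim N(0,1)$ are independent, $\mathbb E[M^2]<\infty$, and

$$\mathbb E[M|T]=e^{-\rho T+\rho^2/2},\qquad\mathbb E[M(\sqrt\kappa+\xi)|T]=0.$$

By (8), $\omega-\omega_T\to0$ in probability. Conditioning on $\omega_T$ gives (4). □

### A.2. Proof of Proposition 1.

Feed the rule artificial outcomes $Y_i^*$, independent and uniform on $\{1,\dots,N\}$. This gives weights $\hat\omega_i^*$ in the sense of Section 2, with $\mathbb E_n[\hat\omega^{*2}]=O_p(1)$. It suffices to verify the second part of Condition R for them when $N=N_n$ is large.

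Given a payoff $h$, truncate it to $[-n,n]$ and round toward zero to a multiple of $1/n$. Call the result $U$. It takes values in a finite set $\mathcal U$, with $\mathbb E[U^4]\le1$ and $\mathbb E[(h-U)^2]\le2/n^2$. Replacing $h$ by $U$ changes $\theta$ and $\mathbb E_n[\hat\omega^*h]$ by $O_p(1/n)$.

Assign independent uniform labels $u_1,\dots,u_N\in\mathcal U$, and draw $\tilde Y_i$ uniformly from $\{y:u_y=U_i\}$. If that set is empty, draw it from all $N$ points. Given labels that exhaust $\mathcal U$, the pairs $(X_i,\tilde Y_i)$ satisfy Condition D, and the payoff $y\mapsto u_y$ equals $U_i$. So the rule applied to $(X_i,\tilde Y_i)_{i\le n}$ estimates $\mathbb E[\omega U]$ with error $o_p(\sqrt{s/n})$, uniformly.

After averaging over labels, the law of $(\tilde Y_i)$ given $(X_i,U_i)_{i\le n}$ is invariant under permutations of $\{1,\dots,N\}$. For fixed $n$ and $N\to\infty$, the labels exhaust $\mathcal U$ and the $\tilde Y_i$ are distinct with probability approaching one, uniformly in $(U_i)$. Hence this law is within $1/n$ in total variation of that of $(Y_i^*)$ when $N$ is large. The error bound transfers to $\hat\omega^*$. □

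### A.3. Lemma.

**Lemma 1.** In the experiment of Step 1, let $\mathcal F$ be generated by the data and the randomization. For each $j\ge0$ there is a symmetric $A_j(\Theta)$, independent of $t$, whose norm has bounded moments and for which

$$\big\|\mathbb E[\mathbf WA_j\mathbf W'/n\mid\mathcal F]-G^{j+1}\big\|\to0\quad\text{in }L^2.$$

**Proof of Lemma 1.** Put $\tilde S=\Gamma_0^{-1/2}\mathbf W'\mathbf W\Gamma_0^{-1/2}$, $\tilde v=\Gamma_0^{1/2}v$ and $\nu_1=\nu+n-k-1$. Given $\mathcal F$ and $v$, the density of $\Theta$ is proportional to

$$(\det\Theta)^{\nu_1/2}\exp\{-\operatorname{tr}(\Theta(\nu I+\tilde S))/2-t^2\hat\sigma^2\tilde v'\Theta^{-1}\tilde v/2\}.$$

Let $\partial_{ab}=\frac12(1+\mathbb I\{a=b\})\partial/\partial\Theta_{ab}$ and $(\mathcal DA)_{ac}=\sum_b\partial_{ab}A_{bc}$. Let $\mathcal C$ be the class of polynomials in $\Theta^{-1}$ and the scalars $\operatorname{tr}(\Theta^{-l})/n$, with degree and coefficients bounded in $n$. Direct differentiation gives

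$$\mathcal D\Theta^{-j}=-\frac12\Big\{j\Theta^{-j-1}+\sum_{l=1}^j\operatorname{tr}(\Theta^{-l})\Theta^{l-j-1}\Big\},\qquad \partial\operatorname{tr}\Theta^{-j}=-j\Theta^{-j-1}.$$

Therefore $\mathcal C$ is preserved by the operator

$$\mathcal TA=(\nu_1\Theta^{-1}A-\nu A+2\mathcal DA)/n.$$

For $A\in\mathcal C$, integrate by parts against the conditional density. The determinant factor removes the boundary terms when $n$ is large. Averaging over $v$ gives

$$\frac{\tilde S}{n}\,\mathbb E[A|\mathcal F]=\mathbb E[\mathcal TA|\mathcal F]+\frac{t^2\hat\sigma^2}{n}\,\mathbb E[\Theta^{-1}\tilde v\tilde v'\Theta^{-1}A|\mathcal F].$$

The norm of the last term is $O(m/n)$ in every $L^q$. By induction, $\|\mathbb E[\mathcal T^jI|\mathcal F]-(\tilde S/n)^j\|\to0$ in every $L^q$. Take $A_j=\Gamma_0^{-1/2}(\mathcal T^jI)\Gamma_0^{-1/2}$. □

## Appendix B. Proofs for Sections 3–5

### B.1. Proof of Theorem 2.

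**Step 1: the inputs.** Choose $q_*\ge0$ bounded and Lipschitz, with mean one and with $\beta_*^2$ greater than the value of $\kappa$ at $\bar\rho$. A normalized bump far to the right will do.

Represent $\pi$ as in (5). Average $q(\omega,\cdot)$ over each interval of a finite partition, using the law of $\omega$ reweighted by $\omega^2$. This preserves (5) and nonnegativity. By martingale convergence, it changes $\omega q$ arbitrarily little in $L^2$ if the partition is fine. When $\rho=0$, use one interval.

Mix each average with a small multiple of $q_*$, so that its slope exceeds $\sqrt\kappa$. Approximate it in $L^2(\Phi)$ by a bounded Lipschitz function, nonnegative if $M\ge0$, and normalize the mean. We obtain $q_l$ with $\beta_l>\sqrt\kappa$ and

$$\mathbb E[\omega^2\{q_{l(\omega)}(\zeta)-q(\omega,\zeta)\}^2]\le\varepsilon^2/4,\tag{14}$$

where $\omega\in I_{l(\omega)}$. This proves (iii).

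Let $\kappa_J(\cdot)$ be $\kappa$ as a function of $\rho$, with $\gamma$ replaced by $\gamma_J=\gamma/(1-2/J)$. Choose $J$ so large that $\gamma_J<1$, $\kappa_J(\rho)<\min_l\beta_l^2$ and $\kappa_J(\bar\rho)<\beta_*^2$.

**Step 2: the pilot.** We argue along an arbitrary sequence of laws and payoffs, which gives uniformity. It is enough to treat one fold. Put $r_n=n^{-1/2}+s\log K/n$.

By Bernstein's inequality, $\lambda$ is feasible for the pilot program with probability approaching one. Then $\Delta=\tilde\lambda-\lambda$ satisfies

$$\|\Delta\|_1\le2\sqrt s|\Delta|,\qquad \Delta'\hat\Sigma\Delta\le C\sqrt{\log K/n}\,\|\Delta\|_1.$$

By Raskutti, Wainwright and Yu (2010, Theorem 1), with probability approaching one, all vectors $y$ satisfy

$$(y'\hat\Sigma y)^{1/2}\ge c|y|-C\sqrt{\log K/n}\,\|y\|_1.$$

Hence $|\Delta|^2=O_p(s\log K/n)$. In Design II the paired differences follow Design I with coefficient $\lambda/2$, so the same bound holds for $2\tilde\lambda-\lambda$. By (8),

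$$\delta^2=\min_{y\in\mathbb R}(\lambda-y\tilde\lambda)'\Sigma(\lambda-y\tilde\lambda)=O_p(r_n).$$

If $\tilde\lambda=0$, the minimum is still an upper bound for $\delta^2$.

**Step 3: reduction to one direction.** Condition on the pilot sample and on the training values of $(d,T)$. By invariance of the construction, we may standardize $T$ and take $\Gamma=I$ in (7). We have $\hat\kappa=\kappa_J(\rho_{\mathbb P})+o_p(1)$, so $c_l\beta_l=\sqrt{\hat\kappa}$ for the functions in use, with probability approaching one. Also $\hat\omega_T-\omega_T=O_p(n^{-1/2})$ in every $L^q(\mathbb P)$.

The short regression gives $\hat B=B+a\hat c'+\Xi$, where $\hat c=O_p(1)$ is the coefficient of $d$ on $x$. The matrix $\Xi$ has independent centered Gaussian rows with covariance of order $1/n$. The variables $\Xi$, $\hat a$ and $S$ are independent, because they depend on orthogonal projections of the errors. For a new weighted unit,

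$$\hat\xi=\hat u'e+\hat u'a(1-\hat c'x)-\hat u'\Xi x.$$

Write $a=\delta a_0$ with $|a_0|=1$, and put $U=\hat u/|\hat u|$. By Lemma 2, $\hat\xi-U'e=O_p(r_n)$ in $L^4(\mathbb P)$, and

$$U=\tau a_0+\sqrt{1-\tau^2}\,U_\perp,\qquad \tau=\delta/\sqrt{\hat\kappa}+O_p(r_n).\tag{15}$$

Given $\tau$, the vector $U_\perp$ is uniform on the unit sphere of $a_0^\perp$.

**Step 4: the error.** Define

$$F_l(y)=\mathbb E\,q_l\Big(-c_ly+\sqrt{1-c_l^2}\,\eta\Big),\qquad h_l(e)=\mathbb E[\mathbb I\{\hat\omega_T\in I_l\}\omega_Th\mid e].$$

Each $h_l$ has bounded $L^2$ norm and is fixed by our conditioning. As the $q_l$ are bounded and Lipschitz, the mean of $\hat\omega h$ given the other folds is

$$\sum_l\mathbb E_e[h_l(e)F_l(U'e)]+O_p(r_n).$$

On the other hand, (8) gives

$$\theta=\sum_l\mathbb E_e[h_l(e)(1-a'e)]+O(\delta^2).$$

The Hermite expansion of $F_l$ is $F_l(y)=1-\sqrt{\hat\kappa}\,y+R_l(y)$, where $R_l$ contains only degrees two and higher. The constant terms in the last two displays agree. The vector $\mathbb E[h_le]$ is bounded, so its inner product with $U_\perp$ is $O_p(k^{-1/2})$. By (15), the linear terms differ by $O_p(r_n)$.

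For a random element $g$ of a Hilbert space, an independent copy $\tilde g$ and a fixed $y$, the Cauchy–Schwarz inequality in the tensor product gives

$$\mathbb E\langle g,y\rangle^2\le\|y\|^2(\mathbb E\langle g,\tilde g\rangle^2)^{1/2}.$$

Apply this, given $\tau$, to $g=R_l(U'e)$ and $y=h_l$. Orthogonality of Hermite polynomials gives $|\langle g,\tilde g\rangle|\le C(U'\tilde U)^2$, and $\mathbb E[(U'\tilde U)^4|\tau]\le C(\tau^8+k^{-2})$. Thus

$$\mathbb E_e[h_l(e)R_l(U'e)]=O_p(\tau^2+k^{-1/2})=O_p(r_n).$$

So the conditional mean of $\hat\omega h$ is $\theta+O_p(r_n)$. Since $|\hat\omega|\le C\hat\omega_T$, the fold average differs from this mean by $O_p(n^{-1/2})$, and $\mathbb E_n[\hat\omega^4]=O_p(1)$. Condition S implies $r_n=o(\sqrt{s/n})$, which proves (i).

If $\rho_{\mathbb P_n}\to\rho$, the fallback $q_*$ is used with vanishing probability. The variable $-c_lU'e+\sqrt{1-c_l^2}\,\eta$ is standard normal given $T$, and $\hat\omega_T-\omega\to0$ in probability. The interval endpoints carry no limiting mass. By the conditional law of large numbers, $\hat\pi_n$ converges weakly in probability to the law of $(\omega,\omega q_{l(\omega)}(\zeta))$. The fourth moment bound upgrades this to 2-Wasserstein convergence, and (14) gives (ii). □

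### B.2. Proof of Theorem 3.

Take a law in $\mathcal A(\rho,\kappa)$, and put $F=M/\omega$ and $\zeta=-\xi$. In this paragraph and the next, expectations are conditional on $\omega$. By (4), $\mathbb E[F]=1$ and $\mathbb E[F\zeta]=\sqrt\kappa$. Hence $\mathbb E[F^2]\ge1+\kappa$, with equality only for $F_0=1+\sqrt\kappa\,\zeta$.

Now let $F\ge0$. The normal mean residual life decreases continuously from infinity to zero, so $z_\kappa$ is well defined. The function $F_+=(\zeta-z_\kappa)_+/\mathbb E(\zeta-z_\kappa)_+$ satisfies both constraints, and

$$\mathbb E[FF_+]\ge\frac{\mathbb E[F(\zeta-z_\kappa)]}{\mathbb E(\zeta-z_\kappa)_+}=H_+(\kappa)=\mathbb E[F_+^2].\tag{16}$$

So $\mathbb E[F^2]\ge H_+(\kappa)$, and $H_+(\kappa)>1+\kappa$ because $F_+\ne F_0$. The variational inequality for entropy gives

$$\mathbb E[F\log F]\ge\sqrt\kappa\,\mathbb E[F\zeta]-\log\mathbb E[e^{\sqrt\kappa\zeta}]=\kappa/2,$$

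with equality for $F=e^{\sqrt\kappa\zeta-\kappa/2}$.

Since $\mathbb E[\omega^2]=e^{\rho^2}$ and $\mathbb E[\omega\log\omega]=\rho^2/2$, the three constants are the respective minima over $\mathcal A(\rho,\kappa)$, with $M\ge0$ in case (ii). The functionals are weakly lower semicontinuous, so Theorem 1 and the portmanteau theorem give the bounds. They are continuous in the 2-Wasserstein distance, so Theorem 2 gives attainment. The effective sample sizes in Corollary 1 follow because $\mathbb E_n[\hat\omega]\to1$ in probability. □

### B.3. Proof of Proposition 2.

Write $\omega=e^{b_*'g}$, where $b_*$ has at most $s+1$ nonzero elements. With probability approaching one, $\max_i\|g(X_i)\|_\infty\le C\sqrt{\log K}$ and

$$\|\mathbb E_n[\omega g]-r\|_\infty\le\alpha/2,\qquad \mathbb E_n[\omega(\Delta'g)^2]\ge c|\Delta|^2-C\alpha\|\Delta\|_1^2\quad\text{for all }\Delta.$$

For the first inequality, write each element of $X$ as a bounded multiple of the standardized index $\lambda'X$ plus an independent centered Gaussian error. The index contributes $O_p(n^{-1/2})$, and the errors obey a Gaussian union bound given the index. For the second, replace $\omega$ by $\min\{\omega,1\}$ and apply Bernstein's inequality entrywise. The population matrix is bounded below because $1/\omega$ has bounded moments and $X$ is Gaussian.

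Consider the convex set of $\Delta$ at which the objective at $b_*+\Delta$ is no larger than at $b_*$. On this set,

$$\mathbb E_n[\omega(e^{\Delta'g}-1-\Delta'g)]+\alpha\|\Delta\|_1/2\le2\alpha\sqrt{s+1}\,|\Delta|.$$

If also $\|\Delta\|_1\le(\log K)^{-1/2}$, the first term is at least $c\,\mathbb E_n[\omega(\Delta'g)^2]$. Since $\alpha s\to0$, we obtain

$$\|\Delta\|_1\le C\alpha s=o((\log K)^{-1/2}),\qquad \mathbb E_n[\omega(\Delta'g)^2]\le C\alpha^2s.$$

By convexity these bounds hold on the whole set. So a minimizer exists and satisfies $\max_i|\Delta'g(X_i)|=o_p(1)$. The Cauchy–Schwarz inequality gives $\mathbb E_n[(\hat\omega-\omega)h]=O_p(\alpha\sqrt s)$, and $\mathbb E_n[\omega h]-\theta=O_p(n^{-1/2})$. Every limit of $\hat\pi_n$ has $M=\omega$, so Theorem 1 rules out Condition R. □

### B.4. Proof of Theorem 4.

Use the objects of Section A.1 in Design I. Let $F$ be $F_0$ for signed weights and $F_+$ for nonnegative weights, and put $y_i=\omega_T(T_i)F(-\xi_i)$. Then $\mathbb E_n[y^2]\to V$ in probability.

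As $\mathbb E_n[\hat\omega^2]=O_p(1)$, (13) extends to $\phi=\omega_T$ by $L^2$ approximation. The linear minorant used in (16), or linearity of $F_0$, then gives $\mathbb E_n[\hat\omega y]\ge V-o_p(1)$. Exact pricing implies $\Pi_W\hat\omega=0$. Therefore

$$\mathbb E_n[\hat\omega^2]\ge V+\mathbb E_n[(\hat\omega-y)^2]-o_p(1)\ge V+|\Pi y|^2/n-o_p(1).$$

Condition on all $T_i$, on $\Pi\psi$ and on $\xi$. The plane spanned by $\psi$ and $\Pi\psi$ is invariant under $\Pi$. On its orthogonal complement, $\Pi$ is a uniformly distributed projection of rank $k-1$. Hence $|\Pi y|^2/n\ge\gamma|y_\perp|^2/n-o_p(1)$, where $y_\perp$ is the component of $y$ in that complement.

By (12), we may compute $|y_\perp|^2/n$ from the asymptotically orthogonal vectors $\psi$ and $\xi$. We have $\mathbb E_n[y\psi]\to1$, $\mathbb E_n[\psi^2]\to(1+\rho^2)^{-1}$ and $\mathbb E_n[y\xi]\to-\sqrt\kappa$. Thus $|y_\perp|^2/n\to V-1-\rho^2-\kappa$ in probability. Strict positivity follows from $H_+(\kappa)>1+\kappa$ and from $e^{\rho^2}>1+\rho^2$ for $\rho>0$. □

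### B.5. Lemma.

**Lemma 2.** Let $\hat a\sim N(\delta a_0,I_k/N_2)$ and $S\sim\text{Wishart}_k(N_1,I)$ be independent, with $|a_0|=1$ and $\delta\le1$. Suppose $k$, $N_1$, $N_2$ and $N_1-k$ are all of exact order $n$. Then the law of $\hat u$ is invariant under rotations fixing $a_0$, and

$$|\hat u|=1+O_p(n^{-1/2}+\delta^2),\qquad a_0'\hat u=\delta/\sqrt{\hat\kappa}+O_p(n^{-1/2}).$$

**Proof of Lemma 2.** Invariance is inherited from $(\hat a,S)$. Given $\hat a$, rotate it to the first axis and use the partitioned inverse of a Wishart matrix (Muirhead, 1982, Theorem 3.2.10). This gives

$$S^{-1}\hat a\overset d=C_1^{-1}\big(\hat a+|\hat a|\,g/\sqrt{C_2}\big),$$

where $C_1\sim\chi^2_{N_1-k+1}$, $C_2\sim\chi^2_{N_1-k+2}$, and $g$ is standard normal on $\hat a^\perp$, all independent. Up to relative errors $O_p(n^{-1/2})$, we have $C_1=N_1-k$ and $1+|g|^2/C_2=N_1/(N_1-k)$. Moreover,

$$|\hat a|^2=k/N_2+\delta^2+O_p(n^{-1/2}),\qquad a_0'\hat a=\delta+O_p(n^{-1/2}),\qquad a_0'g=O_p(1).$$

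Substitution in the definition of $\hat u$ proves both claims. □
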